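# On the Depth of Neural Forests for Learning with Augmented Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural forests can learn a class that is absent from the labeled data by minimizing the augmented Gini impurity of their leaves. We ask how deep the trees must be before a minimizer of this objective classifies well. For $\kappa$ known classes and $N$ leaves per tree, we determine the worst-case excess risk of minimizers up to universal constants, at every depth and for every number of trees. For $N>2^\kappa$ it has order
$$\kappa^{-1/2}N^{-\frac{\kappa+2}{\kappa(\kappa+1)}}.$$
A small excess risk $\epsilon$ thus requires depth about $\kappa\log_2(1/\epsilon)$, even when two leaves represent the Bayes classifier. We also observe that the minimizers do not depend on the proportion of the augmented class. We then introduce the *augmented margin impurity*, which keeps this invariance and reduces the excess risk to $O((\kappa/N)^{3/2})$. We prove that this rate is optimal among all impurities with the invariance.

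## 1 Introduction

In learning with augmented class, the test distribution contains a class for which no labeled example is available [Da et al., 2014]. The learner receives labeled data from $\kappa$ known classes and unlabeled data from the test distribution. Zhang et al. [2020] and Shu et al. [2023] rewrote the test risk in terms of these two samples. Xu et al. [2025] used them to define a splitting criterion, the augmented Gini impurity.

The Deep Neural LACForest of Xu et al. trains soft trees of fixed depth by minimizing the weighted impurity of their leaves. They proved that the empirical impurity of a leaf converges to its population value, and they studied the depth experimentally. This leaves a question that more data cannot settle. The Bayes classifier is a partition into $\kappa+1$ cells, so a neural tree of depth $\lceil\log_2(\kappa+1)\rceil$ has enough leaves to represent it. The objective, however, may prefer to use those leaves for distinctions that do not affect the label. *How deep must the trees be before minimizing the impurity forces a good classifier?*

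We answer this question as follows.

- We prove matching upper and lower bounds on the excess risk of approximate minimizers, for all depths and all numbers of classes. The exponent $(\kappa+2)/(\kappa(\kappa+1))$ is strictly better than the exponent $1/\kappa$ implied by known quantization bounds. Adding trees does not improve it.
- We show that the augmented Gini impurity ranks trees independently of the augmented proportion. We give another impurity with this property, for which depth $\log_2\kappa+\frac23\log_2(1/\epsilon)+O(1)$ suffices.
- We prove that no impurity with this property can save more than a constant number of levels.

Section 2 fixes the setting. Section 3 analyzes the augmented Gini impurity, and Section 4 presents its replacement and related works. Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal D$ be a distribution over $\mathcal X\times[K]$, where $K=\kappa+1\ge2$. Class $K$ is the augmented class and has probability $\theta\in(0,1)$. Labeled data follow $\mathcal D_{\rm kc}$, the law of $(x,y)$ given $y\le\kappa$. Unlabeled data follow the marginal $\mathcal D_{\mathcal X}$.

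Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\eta=\eta(x)\in\Delta$ be the class posterior. Write $\|\cdot\|$ for the Euclidean norm and $T_d=\{p\in\mathbb R_+^d:\|p\|_1\le1\}$, where $T_0$ is a single point. The letters $c,C$ denote positive universal constants that may change between occurrences.

A *tree with $N$ leaves* is a measurable routing rule $\mu$ that sends $x$ to a random leaf $J\in[N]$ with probabilities $\mu_j(x)$. A complete binary tree with $\ell\ge 1$ levels of gates has *depth* $\ell$ and $N=2^\ell$ leaves. Put
$$\omega_j=\mathbb E[\mu_j(x)],\qquad \vartheta_j=\mathbb E[\eta\mid J=j],\qquad L(\mu)=\sum_j\omega_j\bigl(1-\|\vartheta_j\|^2\bigr),$$
discarding leaves of weight zero. For fixed gates, $L$ is the large-sample limit of the augmented Gini loss of Xu et al. [2025].

**Definition 1.** The *gap* of a forest $\mu^1,\dots,\mu^m$ of $N$-leaf trees is
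$$\xi=\frac1m\sum_{i\in[m]}L(\mu^i)-\inf_\mu L(\mu),$$
where the infimum is over all $N$-leaf trees.

Sigmoid gates [Kontschieder et al., 2015] on an unrestricted encoder realize every routing with positive probabilities, so they have the same infimum. Xu et al. add an auxiliary cross-entropy term, which such an encoder can minimize on separate coordinates. Hence $\xi$ is at most the suboptimality of their full population objective relative to unrestricted encoders.

Given $x$, choose a tree uniformly at random, route $x$ through it, and let $V$ be the vector $\vartheta_j$ of the leaf reached. The forest predicts $\hat y=\arg\max_kW_k$, with ties broken in a fixed order. We consider two choices of $W$:

- the *averaging rule* $W=\mathbb E[V\mid x]$, used by Deep Neural LACForest;
- the *sampling rule* $W=V$.

They coincide for a single tree with deterministic routing. The excess risk over the Bayes classifier is
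$$\mathcal E=\mathbb E[R],\qquad R=\max_k\eta_k-\eta_{\hat y}.$$

## 3 Excess Risk of Deep Neural LACForest

### 3.1 Augmented Gini Impurity and Quantization

Define the quantization error of the posterior by
$$D_n=\inf_{A\subset\Delta,\ |A|\le n}\mathbb E\bigl[\operatorname{dist}(\eta,A)^2\bigr].$$
The following connection with $k$-means is classical [Chou, 1991; Laber and Murtinho, 2018].

**Lemma 1.** *Every forest of $N$-leaf trees satisfies $\mathbb E\|\eta-V\|^2=D_N+\xi$.*

Only the error near a decision boundary matters for classification. The next lemma controls the error on any part of the simplex that a few points can cover.

**Lemma 2.** *Let $N\ge16^\kappa$ and $\lambda_N=2304\,\kappa^{-1}N^{-1-2/\kappa}$. Then $D_n-D_{n+1}\le\lambda_N$ for every $n\ge N$. Moreover, for every forest of $N$-leaf trees, either prediction rule, and every finite nonempty $S\subset\Delta$,*
$$\mathbb E\Bigl[\bigl(\|\eta-W\|^2-\operatorname{dist}(\eta,S)^2\bigr)_+\Bigr]\le\xi+|S|\lambda_N. \tag{1}$$

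### 3.2 Matching Upper and Lower Bounds

Put
$$\beta=\frac{\kappa+2}{\kappa(\kappa+1)},\qquad
\Psi(\kappa,\ell)=\begin{cases}\min\Bigl\{1,\sqrt{\ln(e\kappa/\ell)/\ell}\Bigr\},&1\le\ell\le\kappa,\\[4pt] \kappa^{-1/2}\,2^{-\beta\ell},&\ell>\kappa.\end{cases}$$

**Theorem 1.** *For every distribution, every forest of depth $\ell$, and either prediction rule,*
$$\mathcal E\le C\bigl(\Psi(\kappa,\ell)+\sqrt\xi\bigr).$$

**Theorem 2.** *For all $\kappa,\ell\ge1$, there is a finitely supported distribution on which a two-leaf tree is Bayes optimal, while every forest of depth $\ell$ satisfies, under either prediction rule,*
$$\mathcal E+\sqrt\xi\ge c\,\Psi(\kappa,\ell).$$

On this distribution a forest can classify well only by failing to minimize its objective. This holds for any number of trees and for soft as well as hard gates. It is not caused by a weak encoder: if the support points are encoded as basis vectors, linear sigmoid gates already approximate every routing.

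The exponent comes from a balance. For fixed $\kappa$, one additional leaf is worth $O(N^{-1-2/\kappa})$. Resolving the decision boundaries at scale $t$ takes about $t^{-(\kappa-1)}$ leaves, and gains about $t^2$ if typical mistakes have size $t$. Equating cost and gain gives $t=N^{-\beta}$.

Two consequences follow. At depth $O(\log\kappa)$, the worst-case excess risk of minimizers stays bounded away from zero. For fixed $\kappa$ and $\epsilon\to0$, the depth needed to guarantee excess risk $\epsilon$ is
$$\frac{\kappa(\kappa+1)}{\kappa+2}\log_2\frac1\epsilon+O_\kappa(1). \tag{2}$$

The distribution in Theorem 2 depends on the depth. For $\kappa\ge2$, the rate cannot be improved for individual distributions either.

**Corollary 1.** *Let $\kappa\ge2$, and let $\epsilon_\ell\to0$ arbitrarily slowly. There is one distribution such that, for infinitely many $\ell$, every forest of depth $\ell$ satisfies $\mathcal E+\sqrt\xi\ge\epsilon_\ell\Psi(\kappa,\ell)$ under either prediction rule.*

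## 4 Augmented Margin Impurity

The misclassification impurity $1-\max_k\vartheta_k$ has Bayes optimal minimizers as soon as $N\ge\kappa+1$. Its minimizers depend on $\theta$, however, which is usually unknown. This section finds the best depth attainable when $\theta$ is not used to train the routing.

### 4.1 Proportion-Free Impurities

Let $p_j\in T_\kappa$ consist of the first $\kappa$ coordinates of $\vartheta_j$. Then
$$p_j=(1-\theta)r_j,\qquad r_{j,k}=\mathbb E_{\mathcal D_{\rm kc}}\bigl[\mu_j(x)\mathbb I[y=k]\bigr]/\omega_j .$$
The laws of the two training samples determine $\omega_j$ and $r_j$, but they do not determine $\theta$ [Blanchard et al., 2010]. Indeed, for $a\in(0,1]$, relabel each known-class example as augmented with probability $1-a$. This preserves $\mathcal D_{\rm kc}$ and $\mathcal D_{\mathcal X}$ and replaces every $p_j$ by $ap_j$.

**Definition 2.** An *impurity* is a continuous concave function $F:T_\kappa\to\mathbb R$, with loss $L_F(\mu)=\sum_j\omega_jF(p_j)$. It is *proportion-free* if, for every distribution and any two trees, the sign of
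$$\sum_j\omega_jF(ap_j)-\sum_j\omega'_jF(ap'_j)$$
does not depend on $a\in(0,1]$.

In these coordinates the augmented Gini impurity is
$$G(p)=2\|p\|_1-\|p\|_1^2-\|p\|^2.$$
The linear term contributes the same amount to every tree, and the remainder is homogeneous of degree two. Hence $G$ is proportion-free.

**Definition 3.** The *augmented margin impurity* is
$$H(p)=2\|p\|_1-\tfrac12s(p)^2,\qquad s(p)=\|p\|_1+\|p\|_\infty .$$

Here $s(p)-1$ is the margin of the best known class over the augmented class. The function $H$ is concave, equals $G$ when $\kappa=1$, and is proportion-free for the same reason as $G$. Minimizing $L_H$ amounts to maximizing $\sum_j\omega_js(r_j)^2$, in which $\theta$ does not occur.

### 4.2 Optimal Depth

**Theorem 3.** *Let $\xi_H$ be the gap of a forest of $N$-leaf trees with $L_H$ in place of $L$. For every distribution, the sampling rule satisfies*
$$\mathcal E\le C\bigl((\kappa/N)^{3/2}+\sqrt{\xi_H}\bigr).$$

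**Theorem 4.** *For every proportion-free impurity $F$ and every $N\ge\kappa$, there are a finitely supported distribution and a deterministic tree minimizing $L_F$ among all $N$-leaf trees such that*
$$\mathcal E\ge c\,(\kappa/N)^{3/2}.$$
*The constant does not depend on $F$.*

For $\epsilon$ below a universal constant, the optimal depth among proportion-free impurities is therefore
$$\log_2\kappa+\frac23\log_2\frac1\epsilon+O(1),$$
and $H$ attains it. The number of classes now enters additively, in contrast to Eqn. (2).

The proportion is needed only to label the leaves after training. Using an estimate $\hat\theta$ changes the label of leaf $j$ only if $1$ lies between $(1-\theta)s(r_j)$ and $(1-\hat\theta)s(r_j)$. The risk thus increases by at most $|\hat\theta-\theta|\sum_j\omega_js(r_j)\le2|\hat\theta-\theta|$.

### 4.3 Related Works

The closest works study the joint choice of a quantizer and a classifier. Nguyen et al. [2009] treated two classes, and Duchi et al. [2018] treated the general case. They showed that consistency over every family of quantizers requires an impurity equivalent to the misclassification impurity. Their results are qualitative. We determine the size of the inconsistency for the family of all $N$-leaf trees.

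Kartowsky and Tal [2017] proved that an $N$-letter quantizer need lose only $O_\kappa(N^{-2/\kappa})$ mutual information, and this order is tight. Their bound, like its squared-error counterpart, yields excess risk $O_\kappa(N^{-1/\kappa})$ through the plug-in inequality. Lemaire et al. [2019] obtained order $N^{-2}$ for integrating continuous piecewise affine functions with optimal quantizers, in one dimension and for a fixed regular density. Our bounds are uniform over distributions and in the dimension.

Lemma 2 combines two existing ideas. Merging two light, nearby cells is the argument used by Kartowsky and Tal. Testing an optimal quantizer by inserting centers underlies the micro–macro inequalities of Graf et al. [2008]. We insert a net of the decision boundaries at each scale. The first branch of $\Psi$ is the entropy number of the $\ell_1$ ball [Schütt, 1984], and our covering and packing arguments are standard.

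For $\kappa=1$, the augmented Gini impurity appears in the positive-unlabeled forests of Wilton et al. [2022]. Invariances related to Definition 2 are known for Gini splitting under symmetric label noise [Ghosh et al., 2017] and for density-ratio methods in positive-unlabeled learning [Nakajima and Sugiyama, 2021].

## 5 Conclusion

We determined the depth at which minimizing the augmented Gini impurity guarantees a given excess risk. We also found an impurity that needs much less depth, and proved it optimal among those whose ranking of trees does not depend on the augmented proportion.

The results concern the population objective and worst-case distributions, and the constants are not optimized. Class overlap is essential to Theorem 2: with deterministic labels, $D_N=0$ for $N\ge\kappa+1$. The finite-sample behavior of the margin impurity and its optimization by gradient methods remain to be studied.

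## A Detailed Proofs

### A.1 Proof of Lemma 1

For a tree and arbitrary vectors $a_j$, conditioning on $J$ gives
$$\mathbb E\|\eta-a_J\|^2=\mathbb E\|\eta-\vartheta_J\|^2+\mathbb E\|\vartheta_J-a_J\|^2. \tag{3}$$
Taking $a_j=0$ yields $L(\mu)=\mathbb E[1-\|\eta\|^2]+\mathbb E\|\eta-\vartheta_J\|^2$. The last term is at least $D_N$. If $x$ is routed to the point of a set $A$ nearest to $\eta(x)$, that term is at most $\mathbb E[\operatorname{dist}(\eta,A)^2]$ by Eqn. (3). Its infimum is therefore $D_N$, over all trees and also over deterministic ones. Averaging over the forest proves the lemma. ∎

### A.2 Proof of Lemma 2

For an integer $q\ge1$, let $\Gamma_q=\{z\in\Delta:qz\in\mathbb Z^K\}$. It has $\binom{q+\kappa}{\kappa}$ points.

**Lemma 3.** *Every $w\in\Delta$ has a rounding $z\in\Gamma_q$ with $\|w-z\|_\infty\le1/q$ and $\|w-z\|^2\le\min\{1/q,\kappa/q^2\}$.*

*Proof.* Let $U$ be uniform on $[0,1)$, let $P_k=w_1+\dots+w_k$, and set $qz_k=\lfloor qP_k+U\rfloor-\lfloor qP_{k-1}+U\rfloor$. Then $z\in\Gamma_q$. The variable $qz_k$ has mean $qw_k$ and equals $\lfloor qw_k\rfloor$ or $\lceil qw_k\rceil$, so its variance is at most $\min\{qw_k,1/4\}$. Summing over $k$ shows that some value of $U$ works. ∎

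**Proof of Lemma 2.** Take $q=\lfloor\kappa N^{1/\kappa}/12\rfloor$. Then $q\ge\kappa$ and $q\ge\kappa N^{1/\kappa}/24$, and
$$|\Gamma_q|\le(2eq/\kappa)^\kappa\le(e/6)^\kappa N<N/2.$$
Consider a deterministic tree with $n+1>N$ leaves of positive weight. More than $N/2$ of them have weight at most $2/N$, so two of these have vectors $\vartheta,\vartheta'$ with the same rounding. Merging the two increases the loss by
$$\frac{\omega\omega'}{\omega+\omega'}\|\vartheta-\vartheta'\|^2\le\frac1N\cdot\frac{4\kappa}{q^2}\le\lambda_N.$$
A tree with fewer leaves of positive weight needs no merge. Hence $D_n\le D_{n+1}+\lambda_N$.

Within each tree, the leaf vectors together with $S$ form at most $N+|S|$ points. Therefore
$$\mathbb E\min\{\|\eta-V\|^2,\operatorname{dist}(\eta,S)^2\}\ge D_{N+|S|}\ge D_N-|S|\lambda_N.$$
Subtracting this from the identity of Lemma 1 proves Eqn. (1) for $W=V$. The integrand in Eqn. (1) is convex in $W$, so Jensen's inequality conditional on $x$ proves it for the averaging rule. ∎

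### A.3 Proof of Theorem 1

Write $\Psi=\Psi(\kappa,\ell)$. If $y^*$ is a Bayes label, then $W_{\hat y}\ge W_{y^*}$, so
$$R\le(\eta_{y^*}-W_{y^*})-(\eta_{\hat y}-W_{\hat y})\le\sqrt2\,\|\eta-W\|. \tag{4}$$
Lemma 1 and Jensen's inequality give $\mathcal E\le\sqrt{2(D_N+\xi)}$. In the first two cases it thus suffices to show that $D_N\le C\Psi^2$.

**Case $\ell\le\kappa$.** Put $\Lambda=\ln(e\kappa/\ell)\ge1$ and $q=\lfloor\ell/(8\Lambda)\rfloor$. If $q=0$, then $D_N\le1\le8\Psi^2$. Otherwise, since $u\ln(2e\kappa/u)$ increases for $u\le2\kappa$,
$$\ln|\Gamma_q|\le q\ln\frac{2e\kappa}q\le\frac{\ell}{8\Lambda}\bigl(\Lambda+\ln(16\Lambda)\bigr)\le\frac\ell2\le\ln N.$$
Lemma 3 gives $D_N\le1/q\le16\Psi^2$.

**Case $\kappa<\ell<4\kappa$.** The first case gives $D_N\le D_{2^\kappa}\le16/\kappa$. Also $\beta\ell\le6$, so $\Psi^2\ge2^{-12}/\kappa$.

**Case $\ell\ge4\kappa$.** Here $N^\beta\ge N^{1/\kappa}\ge16$. Fix $t$ with $16\Psi\le t\le1$, and put $q=\lceil2\sqrt\kappa/t\rceil$. Let $S_t$ consist of those $z\in\Gamma_q$ for which some two coordinates of $qz$ differ by at most $4\sqrt\kappa+4$.

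Such a point is determined by the pair of coordinates, their integer difference, and the other $\kappa-1$ coordinates. We have $q+\kappa-1\le3\kappa N^\beta/16$ and $\kappa^{\kappa-1}/(\kappa-1)!\le e^{\kappa-1}$. Hence
$$|S_t|\le17\kappa^{5/2}\binom{q+\kappa-1}{\kappa-1}\le17\kappa^{5/2}\Bigl(\frac{3e}{16}\Bigr)^{\kappa-1}N^{\beta(\kappa-1)}\le CN^{\beta(\kappa-1)},$$
where the last constant is universal because $3e<16$. Since $\beta(\kappa+1)=1+2/\kappa$, it follows that $|S_t|\lambda_N\le C\Psi^2$.

Suppose that $t<R\le2t$. Two coordinates of $\eta$ then differ by at most $2t$. Since $2tq+2\le4\sqrt\kappa+4$, the rounding of $\eta$ lies in $S_t$. Thus $\operatorname{dist}(\eta,S_t)^2\le\kappa/q^2\le t^2/4$, while $\|\eta-W\|^2\ge t^2/2$ by Eqn. (4). Lemma 2 yields
$$\Pr[t<R\le2t]\le4(\xi+C\Psi^2)/t^2.$$
This also holds for $t>1$, because $R\le1$. Summing over $t=2^it_0$ for $i\ge0$, with $t_0=16\Psi+\sqrt\xi$, gives
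$$\mathcal E\le t_0+16(\xi+C\Psi^2)/t_0\le C(\Psi+\sqrt\xi).\qquad∎$$

### A.4 Proof of Theorem 2

We place $M$ close pairs of posteriors across one decision boundary, and $N-M$ isolated posteriors elsewhere. Separating a pair will save less than it costs to take a leaf from anywhere else.

**Lemma 4.** *Let $1\le M\le N/2$ and $0<\rho\sqrt{N/M}\le1$. Suppose that $T_{\kappa-1}$ contains $M$ points at mutual distances at least $\rho$, and that $T_\kappa$ contains $N$ points at mutual distances at least $\rho\sqrt{N/M}$. Put $\delta=\rho/64$. Then there is a finitely supported distribution with Bayes labels in $\{1,K\}$ and $D_N\le\delta^2/2$, on which*
$$\mathbb E\|\eta-V\|^2\le\frac{\delta^2}2+\frac{\delta^2}{128}\quad\Longrightarrow\quad\mathcal E\ge\frac\delta{12}.$$
*This holds for every forest of $N$-leaf trees and either rule, even if the leaf vectors are arbitrary points of $\Delta$.*

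*Proof.* Let $u_1,\dots,u_M$ be points of the first packing and $w_{M+1},\dots,w_N$ points of the second. Put $v=\delta(e_1-e_K)/\sqrt2$ and
$$z_a=\Bigl(\frac12-\frac{\|u_a\|_1}8,\ \frac{u_a}4,\ \frac12-\frac{\|u_a\|_1}8\Bigr)+\frac v2\quad(a\le M),\qquad z_a=\Bigl(\frac{w_a}4,\ 1-\frac{\|w_a\|_1}4\Bigr)\quad(a>M).$$
For $a\le M$, cluster $a$ consists of two instances with posteriors $z_a\pm v$, each of mass $1/(4M)$. For $a>M$, it consists of one instance with posterior $z_a$ and mass $1/(2(N-M))$.

The Bayes label is $1$ at the posteriors $z_a+v$ and $K$ elsewhere. At $z_a-v$, any other label has regret at least $\delta/\sqrt2$. The centers $z_1,\dots,z_N$ show that $D_N\le\delta^2/2$.

Let $B_a$ be the open ball around $z_a$ of radius $8\delta$ if $a\le M$, and of radius $2\delta\sqrt{N/M}$ otherwise. Balls of the same type are disjoint by the packing assumptions. Centers of different types are at distance at least $1/4$, while their radii sum to at most $10/64$. So all the balls are disjoint.

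Fix one tree, and let $n_a$ count its leaf vectors in $B_a$. Then $\sum_a(1-n_a)\ge0$. Let $E_a$ be the contribution of cluster $a$ to $\mathbb E\|\eta-V\|^2$, and put $\zeta=\delta^2/(2M)$. For $a>M$,
$$E_a\ge2\zeta(1-n_a), \tag{5}$$
since $n_a=0$ forces $E_a\ge(2N)^{-1}\cdot4\delta^2N/M$.

For $a\le M$, let $V^\pm$ be the leaf vectors reached independently by the two instances. Put $d_\pm=\|V^\pm-z_a\|$ and $Q_a=\frac12\mathbb E[d_+^2+d_-^2]$. Expanding the squares gives
$$2ME_a=\delta^2+Q_a-\mathbb E\langle V^+-V^-,v\rangle.$$
We always have
$$\langle V^+-V^-,v\rangle\le\delta(d_++d_-)\le\tfrac14(d_+^2+d_-^2)+2\delta^2.$$
If $n_a\le1$, then either $V^+=V^-$ or $\max\{d_+,d_-\}\ge8\delta$. In both cases the inner product is at most $\frac14(d_+^2+d_-^2)$. If $n_a=0$, then in addition $Q_a\ge64\delta^2$. For every value of $n_a$, these facts give
$$E_a\ge\zeta+\frac{Q_a}{8M}+2\zeta(1-n_a). \tag{6}$$

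Sum Eqns. (5) and (6) over the clusters, and average over the trees. Writing $a(x)$ for the cluster of $x$, we obtain
$$\mathbb E\|\eta-V\|^2\ge\frac{\delta^2}2+\frac14\,\mathbb E\bigl[\|V-z_{a(x)}\|^2\,\mathbb I[a(x)\le M]\bigr].$$
By Jensen's inequality, $V$ may be replaced by $W$ on the right. For $a\le M$, the point $z_a$ is at distance $\delta/2$ from the half-space in which coordinate $K$ is at least coordinate $1$. Hence
$$\mathbb E\|\eta-V\|^2\ge\frac{\delta^2}2+\frac{\delta^2}{16}\Pr[a(x)\le M,\ \hat y=K].$$
Under the hypothesis of the lemma, this probability is at most $1/8$. The instances with posteriors $z_a-v$ have total mass $1/4$, so $\mathcal E\ge\delta/(8\sqrt2)\ge\delta/12$. ∎

**Proof of Theorem 2.** On the distribution of Lemma 4, routing by the Bayes label gives a Bayes optimal two-leaf tree. By Lemma 1, every forest has $\xi>\delta^2/128$ or $\mathcal E\ge\delta/12$. It remains to find packings with $\rho\ge c\Psi$.

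**Case $\ell>\kappa/32$.** The set $T_d$ has volume $1/d!\ge d^{-d}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. A maximal packing is a covering, so for every $n$ the set $T_d$ contains $n$ points at mutual distances at least $n^{-1/d}/(5\sqrt d)$. Take
$$M=\bigl\lceil N^{\beta(\kappa-1)}/2\bigr\rceil,\qquad\rho=N^{-\beta}/(8\sqrt\kappa).$$
Since $\beta(\kappa-1)<1$ and $N$ is even, $M\le N/2$. The first packing exists because $M\le N^{\beta(\kappa-1)}$; for $\kappa=1$ it is a single point. The second exists because
$$\rho\sqrt{N/M}\le\sqrt2\,N^{-1/\kappa}/(8\sqrt\kappa)\le N^{-1/\kappa}/(5\sqrt\kappa).$$
If $\ell>\kappa$, then $\rho=\Psi/8$. If $\kappa/32<\ell\le\kappa$, then $\Psi\le C/\sqrt\kappa$ and $N^{-\beta}\ge2^{-3/2}$, so again $\rho\ge c\Psi$.

**Case $\ell\le\kappa/32$.** Put $b=\lfloor\kappa/(2\ell)\rfloor\ge16$ and $h=\lceil4\ell/\log_2b\rceil\le\ell$. A Hamming ball of radius $h/2$ in $[b]^h$ has at most $2^hb^{h/2}$ words. Greedy selection therefore gives at least $(b/4)^{h/2}\ge b^{h/4}\ge N$ words at mutual Hamming distances at least $h/2$.

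Encode each word by $h$ one-hot blocks, scaled by $1/h$. Since $hb\le\kappa-1$, this gives $N$ points at mutual distances at least $h^{-1/2}$ in $T_{\kappa-1}$, and hence also in $T_\kappa$. Take $M=N/2$ and $\rho=(2h)^{-1/2}$. Then $\rho^2\ge\frac14\min\{1,\log_2b/(4\ell)\}\ge c\Psi^2$. ∎

### A.5 Proof of Corollary 1

We build a mixture $\sum_{i\ge0}\pi_i\mathcal D^{(i)}$ of distributions on disjoint sets of instances. The component $\mathcal D^{(0)}$ has one instance and takes the mass left over by the others. For $i\ge1$, $\mathcal D^{(i)}$ is the distribution of Theorem 2 at a depth $\ell_i$. Write $N_i=2^{\ell_i}$ and $\delta_i=\Psi(\kappa,\ell_i)/512$, and let $A_i$ count the instances in the components before $i$.

Start with $\pi_1=1/4$. Given $\pi_i$, choose $\ell_i$ larger than the earlier depths and so large that
$$N_i\ge2\max\{A_i,16^\kappa\},\qquad A_i\lambda_{N_i/2}\le\delta_i^2/384,\qquad\epsilon_{\ell_i}\Psi(\kappa,\ell_i)\le\pi_i\delta_i/20.$$
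This is possible because $2\beta<1+2/\kappa$ for $\kappa\ge2$. Then set $\pi_{i+1}=\pi_i\delta_i^2/1536$.

Give each earlier instance its own center, and use the remaining $N_i-A_i$ centers for $\mathcal D^{(i)}$. By Lemma 2 applied to $\mathcal D^{(i)}$, the mixture satisfies
$$D_{N_i}\le\pi_i\Bigl(\frac{\delta_i^2}2+A_i\lambda_{N_i/2}\Bigr)+2\sum_{j>i}\pi_j\le\pi_i\Bigl(\frac{\delta_i^2}2+\frac{\delta_i^2}{192}\Bigr).$$
If $\xi\le\pi_i\delta_i^2/384$, Lemma 4 applies conditionally on component $i$ and gives $\mathcal E\ge\pi_i\delta_i/12$. Otherwise $\sqrt\xi\ge\pi_i\delta_i/20$. ∎

### A.6 Proof of Theorem 3

Since $\mathcal E\le1$, we may assume that $N\ge4\kappa$ and $\xi_H\le1$. For $w\in\Delta$ and $k\le\kappa$, put $s_k(w)=1+w_k-w_K$. Then $s(w)=\max_ks_k(w)\in[0,2]$ agrees with Definition 3 applied to the first $\kappa$ coordinates. For a *codeword* $(k,t)\in[\kappa]\times[0,2]$, define
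$$d(\eta;k,t)=\tfrac12s(\eta)^2-t\,s_k(\eta)+\tfrac12t^2=\tfrac12\bigl(s(\eta)-t\bigr)^2+t\bigl(s(\eta)-s_k(\eta)\bigr).$$

Since $s_k$ is affine, the mean of $d$ on leaf $j$ is minimized by $k_j\in\arg\max_ks_k(\vartheta_j)$ and $t_j=s(\vartheta_j)$. The minimum is $\frac12\mathbb E[s(\eta)^2\mid J=j]-\frac12s(\vartheta_j)^2$. Thus $L_H(\mu)$ and $\mathbb E[d(\eta;k_J,t_J)]$ differ by a constant independent of $\mu$.

Let $D^H_n$ be the infimum of $\mathbb E[\min_{(k,t)\in A}d(\eta;k,t)]$ over sets $A$ of at most $n$ codewords. Let $(\hat k,\hat t)$ be the codeword of the sampled leaf, and put $\hat d=d(\eta;\hat k,\hat t)$. As in Lemma 1,
$$\mathbb E[\hat d]=D^H_N+\xi_H.$$

Divide $[0,2]$ into $q=\lfloor N/(2\kappa)\rfloor$ equal intervals, each of length at most $\varepsilon=8\kappa/N$. Using one codeword for each class and interval gives $D_N^H\le\varepsilon^2/2$.

In a deterministic tree with $n+1>N$ leaves of positive weight, more than $N/2\ge\kappa q$ leaves have weight at most $2/N$. Two of these have the same class $k_j$ and values $t_j,t_{j'}$ in the same interval. Giving the first the codeword of the second costs $\omega_j(t_j-t_{j'})^2/2\le\varepsilon^2/N$. So $D^H_n-D^H_{n+1}\le\varepsilon^2/N$ for $n\ge N$. The subtraction used in Lemma 2 now gives, for every finite nonempty set $S$ of codewords,
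$$\mathbb E\Bigl[\bigl(\hat d-\min_{(k,t)\in S}d(\eta;k,t)\bigr)_+\Bigr]\le\xi_H+|S|\varepsilon^2/N. \tag{7}$$

Put $g=|s(\eta)-1|$, and let $\mathcal A$ be the event $(s(\eta)-1)(\hat t-1)\le0$. If $\hat y=K$, then $\hat t\le1$ and $R=(s(\eta)-1)_+$. Otherwise $\hat t\ge1$, we may take $\hat k=\hat y$, and $R=(1-s(\eta))_++s(\eta)-s_{\hat k}(\eta)$. In both cases,
$$R\le g\,\mathbb I[\mathcal A]+\hat d.$$

For $0<u\le1$, take $S=[\kappa]\times\{1-u,1+u\}$. On $\mathcal A\cap\{u<g\le2u\}$ we have $\hat d\ge g^2/2$ and $\min_Sd\le(g-u)^2/2$, so the difference is at least $ug/2$. With $Z=\xi_H+128(\kappa/N)^3$, Eqn. (7) gives
$$\mathbb E\bigl[g\,\mathbb I[\mathcal A,\ u<g\le2u]\bigr]\le2Z/u.$$
This also holds for $u>1$, since $g\le1$. Summing over $u=2^i\sqrt Z$ for $i\ge0$ gives $\mathbb E[g\,\mathbb I[\mathcal A]]\le5\sqrt Z$. Therefore
$$\mathcal E\le5\sqrt Z+32(\kappa/N)^2+\xi_H\le C\bigl((\kappa/N)^{3/2}+\sqrt{\xi_H}\bigr).\qquad∎$$

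### A.7 Proof of Theorem 4

We first show that the invariance forces homogeneity.

**Lemma 5.** *If $F$ is proportion-free, there is $\alpha>0$ such that $F(ap)-a^\alpha F(p)$ is affine in $p$ for every $a\in(0,1]$. Moreover, $f_k(u)=F(ue_k)$ satisfies $-f_k''(u)=\gamma_ku^{\alpha-2}$ on $(0,1)$ for some $\gamma_k\ge0$.*

*Proof.* This is clear for affine $F$, so assume that $F$ is not affine. Let $\mathcal M$ be the space of finitely supported signed measures on $T_\kappa$ with zero mass and zero mean. Put $\Phi_a(\sigma)=\int F(ap)\,d\sigma(p)$.

Identify $T_\kappa$ with $\Delta$. Every nonzero $\sigma\in\mathcal M$ is a positive multiple of $\nu-\nu'$, where $\nu,\nu'$ are probability measures with a common mean $\bar w$. After mixing both with the same interior point, we may assume that $\bar w$ is interior. Take the distribution with $x=y$ and class probabilities $\bar w$. Routing class $k$ to a leaf indexed by $w$ with probability $w_k\nu(\{w\})/\bar w_k$ gives a tree whose leaf vectors have law $\nu$. The same applies to $\nu'$.

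By Definition 2, the linear functionals $\Phi_a$ and $\Phi_1\ne0$ therefore have the same sign on $\mathcal M$. Hence $\Phi_a=\phi(a)\Phi_1$ with $\phi(a)>0$. The function $\phi$ is continuous, and rescaling $\sigma$ shows that $\phi(aa')=\phi(a)\phi(a')$. Continuity of $F$ at $0$ gives $\phi(a)\to0$ as $a\to0$. Thus $\phi(a)=a^\alpha$ with $\alpha>0$. A function annihilated by $\mathcal M$ is affine, which proves the first claim.

The nonnegative measure $\tau=-f_k''$ consequently satisfies $\tau(aB)=a^{\alpha-1}\tau(B)$ for Borel sets $B\subset(0,1)$. So $u^{1-\alpha}\tau(du)$ is locally finite and invariant under $u\mapsto au$. It is therefore a multiple of $du/u$. ∎

**Proof of Theorem 4.** Order the known classes so that $\gamma_1\le\dots\le\gamma_\kappa$, and put $n=\max\{1,\lfloor\kappa/2\rfloor\}$. If $\gamma_n=0$, then $f_1$ is affine. On two equally likely instances with deterministic labels $1$ and $K$, every tree is then optimal, including one with excess risk $1/2$. So assume that $\gamma_n>0$.

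*The distribution.* Put $q=\lceil2N/n\rceil$ and $\delta=q^{-3/2}/20$, so that $2\le q\le9N/\kappa$. We specify instances by the first $\kappa$ coordinates of their posteriors.

- Each of the first $n$ axes carries two *twins* $z_k^\pm=(\frac12\pm\delta)e_k$, each of mass $1/(4n)$.
- Each of the last $n$ axes carries $q$ *fillers* $(\frac34+\frac i{4q})e_k$ for $i\in[q]$, each of mass $1/(2nq)$.

The two sets of axes are disjoint unless $\kappa=1$. The Bayes label of $z_k^-$ is $K$, and every other instance on axis $k$ has Bayes label $k$.

The loss $L_F$ is continuous and concave in the routing probabilities, so it has a deterministic minimizer. Fix one.

*Costs of merging.* For a set $B$ of instances with masses $w_i$, vectors $p_i$ and weighted mean $\bar p$, put
$$\operatorname{cost}(B)=\sum_{i\in B}w_i\bigl(F(\bar p)-F(p_i)\bigr).$$
Up to a constant, the loss is the sum of the costs of the leaves. By concavity, cost is nonnegative and superadditive on disjoint sets. By Lemma 5, scaling all the vectors by $a$ multiplies it by $a^\alpha$.

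Merging two sets on axis $k$, with masses $w,w'$ and means $u<u'$, adds the cost
$$\int_u^{u'}\min\{w(t-u),\,w'(u'-t)\}\,\gamma_kt^{\alpha-2}\,dt. \tag{8}$$
Put $A=\gamma_n(3/4)^\alpha$. On a filler axis, $\gamma_kt^{\alpha-2}\ge A$ for $t\in[3/4,1]$. If $u'-1/(4q)\ge\max\{u,3/4\}$, then the quantity (8) on such an axis is at least
$$b_1=A/(128nq^3).$$
Merging two twins costs at most $b_0=5\gamma_n\delta^2(\frac12+\delta)^\alpha/(4n)$. Put $\chi=\bigl((\frac12+\delta)/(\frac12-\delta)\bigr)^\alpha\ge1$. Since $(\frac12+\delta)^2/(\frac12-\delta)\le3/4$,
$$2\chi b_0\le5A\delta^2/(2n)<b_1. \tag{9}$$

*Many instances are misclassified.* Call an instance *wrong* if it does not receive its Bayes label. Each wrong instance contributes at least $\delta/(2n)$ to $\mathcal E$. We claim that at least $n/8$ instances are wrong. This gives $\mathcal E\ge\delta/16\ge c(\kappa/N)^{3/2}$, as required.

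Suppose not. Call axis $k$ *good* if it carries no wrong instance and no wrong instance receives label $k$. Fewer than $n/4$ axes are not good. For a good axis, the leaves labeled $k$ together contain exactly the instances with Bayes label $k$.

The good filler axes carry more than $3nq/4>N$ fillers. Hence two of these fillers share a leaf $X$, which lies entirely on one axis. Splitting off the instance of $X$ with the largest coordinate saves at least $b_1$. To contradict optimality, it suffices by Eqn. (9) to merge two other leaves at cost at most $2\chi b_0$.

On every good twin axis, $z_k^+$ is alone in its leaf. For $\kappa\ge2$, this is because no other instance has Bayes label $k$. For $\kappa=1$, no instance is wrong, so $z_1^-$ is alone. If $z_1^+$ shared its leaf with fillers, moving it to the leaf of $z_1^-$ would save at least $b_1-b_0>0$.

If $z_k^-$ is also alone for some good twin axis, merge the two twins at cost at most $b_0$.

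Otherwise, two instances $z_k^-,z_{k'}^-$ on good axes share a leaf. Indeed, there are more than $3n/4$ such instances. Their only other possible companions are the fewer than $n/8$ wrong instances and the fewer than $n/4$ lower twins on axes that are not good.

Move these two instances to the leaves of their upper twins. This needs no additional leaf, and by superadditivity it changes the loss by at most $2b_0-\operatorname{cost}(\{z_k^-,z_{k'}^-\})$. Optimality forces this quantity to be nonnegative. By scaling,
$$\operatorname{cost}(\{z_k^+,z_{k'}^+\})=\chi\operatorname{cost}(\{z_k^-,z_{k'}^-\})\le2\chi b_0.$$
In the original tree, merging the leaves of $z_k^+$ and $z_{k'}^+$ is therefore the required merge. This contradiction proves the claim and the theorem. ∎
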